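\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Network Design with Random Malicious Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Network design is known to remove, asymptotically, the inefficiency of selfish protection against contagious attacks when the number of byzantine nodes and the cost of protection are fixed. Does it still do so when each of the $n$ nodes is independently byzantine with probability $p$, and protection costs a fraction $\gamma$ of a node's full benefit from the network? For network values $x^\alpha$ with $\alpha\ge2$ and for $o(n)$ attacks, we show that it does if and only if $\gamma\to0$. Suppose also that the number of attacks tends to infinity. For $p<1/2$ and an adversary who breaks ties uniformly, we find the exact limit of the best equilibrium welfare over all networks. Under Metcalfe's law it is the fraction $\max\{1-p,w^2\}$ of the optimum, where $w$ is the larger root of $w(1-w)=p\gamma$, or $0$ if there is none. Under the same law we find the limiting price of anarchy exactly for $1/3\le\gamma<1$, and to first order as $p\to0$ or, for $p<1/2$, as $\gamma\to0$.
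\end{abstract}

\maketitle

\section{Introduction}
Users who pay for their own security ignore the risk that they pass on to others~\cite{LFB14}. One remedy is to choose the network so that selfish decisions become good ones~\cite{CDG17}. Janus, Skomra, and Dziubi\'nski~\cite{JSD18} proved that this remedy survives the presence of byzantine nodes, which only pretend to be protected. If their number and the cost of protection are fixed, then, for network values such as Metcalfe's law, the price of anarchy tends to~$1$. They asked which networks are optimal, and whether the inefficiency can still be removed, when the number of byzantine nodes is unknown. We take up both questions for large networks in which every node is byzantine independently with a fixed probability.

\subsection*{The motivation}
Two quantities vanish in the limit studied in~\cite{JSD18}: the share of compromised nodes, and the cost of protection relative to a node's benefit from the network. Neither has to vanish in a large system. When both are positive, a new obstacle appears. A node buys protection only if she is likely to be infected without it. For the spread of the infection, however, an unprotected node is the same as a byzantine one. Every threat that disciplines a genuine node is therefore carried out when that node happens to be byzantine. The designer has to let some contagion through, and we want to know how much welfare this costs in the best network.

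\subsection*{Contribution}
Let $p$ be the probability that a node is byzantine and let $\gamma\le1$ be the relative cost of protection. A component of size $x$ has value $x^\alpha$, where $\alpha\ge2$, and the adversary attacks $n_A=o(n)$ nodes.

Our first result marks the boundary of the positive theorem of~\cite{JSD18}. For every $p\in(0,1)$, a designer who controls the protection secures almost the whole value of the intact network (Proposition~\ref{pr:central}). With decentralized protection, the price of anarchy tends to $1$ if and only if $\gamma\to0$ (Theorem~\ref{th:iff}).

Our main result, Theorem~\ref{th:main}, solves the design problem for fixed $\gamma<1$, $p<1/2$, and $n_A\to\infty$. Over all networks and all equilibria in which the adversary breaks ties uniformly, the best attainable fraction of the optimum tends to
\[
\max\{1-p,\ w^\alpha\},\qquad\text{where $w$ is the largest root of } w^{\alpha-1}(1-w)=p\gamma
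\]
in $[0,1]$, and $w=0$ if there is no root. The upper bound holds for all $p$. The first term is attained by a tree that depends on a single central node. The second is attained by attaching many small stars to a core through \emph{filters}. These almost always keep a star connected, but let the infection through with a prescribed probability.

The worst equilibrium of a network can be worse still, because the designer also has to rule out coordination failures. For Metcalfe's law ($\alpha=2$) and $n_A\to\infty$, Theorem~\ref{th:poa} shows that the price of anarchy tends to $1/(1-p)$ when $1/3\le\gamma<1$. For $\gamma<1/3$ we do not find its exact value, but we find its first order term as $p\to0$ and, for $p<1/2$, as $\gamma\to0$.

\subsection*{Related work}
The inoculation game on a fixed network is due to Aspnes, Chang, and Yampolskiy~\cite{ACY06}. Moscibroda, Schmid, and Wattenhofer~\cite{MSW09} added malicious players to it and observed that the fear of them encourages protection. Goyal and Vigier~\cite{GV14} study network design with centralized and imperfect defense. In~\cite{GJK16,DLW25} the nodes choose both links and protection, and none of them is byzantine. Our uniform tie-breaking rule is that of the maximum disruption adversary of~\cite{GJK16}.

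The closest papers are~\cite{CDG17,JSD18}. Cerdeiro, Dziubi\'nski, and Goyal~\cite{CDG17} consider design for selfish nodes that are all genuine. The idea of starting a cascade of protection at a cut node comes from their work. The game that we study, and the idea of giving a node incentives by attaching leaves to her, come from~\cite{JSD18}. That paper also notes that its theorem holds for a fixed number of randomly placed byzantine nodes.

We borrow three more ideas. That imperfect monitoring forces punishments to occur in equilibrium is familiar from Green and Porter~\cite{GP84}. Our layered filters use the series-parallel amplification of Moore and Shannon~\cite{MS56}. Treating identical agents unequally in order to remove bad equilibria is in the spirit of Winter~\cite{Win04}.

Section~\ref{sec:model} describes the game and Section~\ref{sec:analysis} contains the results. Section~\ref{sec:ext} lets $p$ itself be unknown, and Section~\ref{sec:concl} concludes. Theorem~\ref{th:poa} is proved in Appendix~\ref{ap:poa}.

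\section{The model}\label{sec:model}
The players are the designer, a set $V$ of $n$ nodes, and the adversary. The parameters are $p\in(0,1)$, $\alpha\ge2$, the cost of protection $c>0$, and the number of attacks $1\le n_A\le n$. There are four rounds.
\begin{enumerate}
\item Each node is independently \emph{byzantine} with probability $p$, and \emph{genuine} otherwise. Her type is known only to her and to the adversary.
\item The designer chooses an undirected network $G$ on $V$.
\item The nodes see $G$ and decide simultaneously whether to protect. A node is \emph{immune} if she is genuine and protected, and \emph{vulnerable} otherwise. We write $S$ for the set of immune nodes and call the components of $G-S$ \emph{clusters}.
\item The adversary sees everything and attacks at most $n_A$ nodes. The \emph{infected set} $D$ is the union of the clusters containing an attacked node. The \emph{residual network} is $G-D$.
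\end{enumerate}

A residual component with $x$ nodes has value $x^\alpha$, which its nodes share equally. We divide the payoffs of the nodes by $n^{\alpha-1}$ and network values by $n^\alpha$. The cost of protection then becomes
\[
\gamma=c/n^{\alpha-1}.
\]
The \emph{mass} of a set $C\subseteq V$ is $m(C)=|C|/n$. Let $x_v$ be the mass of the residual component of $v$, with $x_v=0$ for $v\in D$. The value of the residual network is
\[
\Phi=\sum_{C}m(C)^\alpha=\frac1n\sum_{v\in V}x_v^{\alpha-1},
\]
where $C$ runs over its components. Deleting a node strictly decreases $\Phi$. A genuine node $v$ receives $x_v^{\alpha-1}$, less $\gamma$ if she protects. The designer receives $\Phi-\gamma\, m(S)$. The adversary and the byzantine nodes receive $-\Phi$. All players maximize expected payoffs.

Fix $G$, and let $q_v$ be the probability that $v$ protects when she is genuine. We say that $v$ \emph{protects} if $q_v=1$. Her \emph{gain} $g_v$ is the expectation of $x_v^{\alpha-1}$ when she is genuine and protected, minus its expectation when she is genuine and unprotected. In an \emph{equilibrium} on $G$, the adversary attacks optimally after every history, $q_v=1$ whenever $g_v>\gamma$, and $q_v=0$ whenever $g_v<\gamma$. The byzantine nodes are indifferent between their actions. An equilibrium is \emph{neutral} if the adversary chooses uniformly among the optimal infected sets. Neutral equilibria exist by Nash's theorem, and they also exist when the decisions of some nodes are fixed in advance.

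Let $U_\star$ be the largest expected payoff of a designer who chooses both the network and the protected nodes. Let $U_+$ be the supremum of his expected payoff over all networks and their neutral equilibria. Let $U_-$ be the maximum, over networks $G$, of the infimum of his expected payoff over all equilibria on $G$. Then $0\le U_-\le U_+\le U_\star\le1$. Since $U_-$ is his worst equilibrium payoff in the whole game, the \emph{price of anarchy} is
\[
\PoA=U_\star/U_-.
\]
Unless stated otherwise, limits are taken as $n\to\infty$ with $p$ and $\alpha$ fixed.

\subsection{Remarks on the model}
This is the probabilistic variant of the game of~\cite{JSD18}, with independent types in place of a fixed number of byzantine nodes. A fixed cost $c$ corresponds to $\gamma\to0$. If $\gamma>1$, then nobody protects, so we assume $\gamma\le1$. Unlike~\cite{JSD18}, we do not charge the designer for fake protection. Our upper bounds on his payoff ignore the costs altogether.

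A neutral adversary does not use his indifference between targets to punish genuine nodes for their decisions. Neutrality enters only the definition of $U_+$. The results on the price of anarchy allow any tie-breaking.

\section{The analysis}\label{sec:analysis}
We first introduce the family of networks used in all our constructions and show that it solves the centralized problem asymptotically. We then study the incentives of the nodes, both in this family and in arbitrary networks.

\subsection{Centralized defense}
A \emph{filter} is a connected network $F$ with a nonempty set of \emph{entry nodes} and a distinguished node called the \emph{hub}.

\begin{definition}[Filtered star]
Fix a filter $F$, an integer $k\ge1$, and shares $s_1,\dots,s_k\ge0$ with sum $1$ and $s_k>0$. Let $n_A=o(n)$, $\ell=\lfloor(n/n_A)^{1/3}\rfloor$, and $b=|F|+\ell$. A \emph{filtered star} has the following parts.
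\begin{itemize}
\item The \emph{core} is a clique on nodes $z_1,\dots,z_k$.
\item Each core node is linked to the centers of $n_A\ell$ \emph{decoys} of her own. A decoy is a star with $3b+1$ nodes.
\item The other nodes are divided into \emph{cells}, except for fewer than $b$ that stay isolated. A cell is a copy of $F$ with $\ell$ \emph{leaves} attached to its hub. A fraction $s_j+o(1)$ of the cells has \emph{class} $j$. Each entry node of such a cell is linked to each node of its \emph{base} $\{z_1,\dots,z_j\}$.
\end{itemize}
\end{definition}

We reserve the word leaf for the leaves of cells. They have total mass $1-o(1)$. The vulnerable core nodes lie in one cluster, the \emph{core cluster}, which we take to be empty if there are none. A node is \emph{safe} if she is connected to an immune core node after the core cluster is deleted. A leaf is safe exactly when her hub is. Let $X$ be the mass of the safe leaves.

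Call a set of nodes \emph{mixed} if it contains both an immune and a vulnerable node. If the base of a cell is entirely immune, then the whole cell is safe. If it is entirely vulnerable, then no node of the cell is safe. If it is mixed, then safety depends only on which nodes of that cell are immune.

The \emph{layered filter} $F(M,r,L)$ consists of a hub and $M$ disjoint chains. A chain is a sequence of $L$ layers of $r$ nodes, with all links between consecutive layers. The first layers form the entry nodes, and the hub is linked to all nodes of the last layers.

\begin{proposition}\label{pr:central}
If $n_A=o(n)$ and $\gamma\le1$, then $U_\star\to1$. Filtered stars with layered filters come arbitrarily close to this value.
\end{proposition}

The proof rests on a description of the optimal attacks.

\begin{lemma}\label{le:attack}
In a filtered star there is an event of probability $1-o(1)$, depending only on the types, on which the following holds. For all protection decisions and every optimal attack, $\Phi=X^\alpha+o(1)$, and
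\[
x_v=X\,\IND\{v\text{ is safe}\}+o(1)
\]
for every node $v$ of the core or of a cell. The error terms are uniform.
\end{lemma}

\begin{proof}
Consider the event that each core node has at least $n_A$ decoys with byzantine centers, and that at least a fraction $p^{|F|}/2$ of the cells of class $k$ have entirely byzantine filters. By Chebyshev's inequality its probability tends to $1$.

Suppose that the core cluster is nonempty. An attack that spares it touches at most $n_A$ cells and decoys, and so gives $\Phi=1-o(1)$. An attack on it infects the hubs of all entirely byzantine filters of class $k$. This infects or isolates a mass of leaves that is bounded away from $0$. Hence every optimal attack infects the core cluster. If no core node is immune, then $X=0$, all residual components have mass $o(1)$, and we are done.

Now let $z$ be an immune core node. We claim that no other cluster $C$ inside a cell is attacked. Otherwise, some decoy of $z$ with a byzantine center is untouched, and the adversary can attack that center instead of $C$. The component of $z$ gains at most $b$ nodes and loses $3b+1$. The other components inside the cell have at most $b$ nodes in total, and at most $3b$ nodes of the decoy become isolated. Since $x^\alpha$ is superadditive, $n^\alpha\Phi$ falls by at least $(2b+1)^\alpha-b^\alpha-3b>0$, a contradiction.

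The component of $z$ therefore contains exactly the safe nodes of the core and of the cells, and has mass $X+o(1)$. Every other component has mass $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:central}]
Fix $\eps\in(0,1)$ and put $\beta=1-(1-p)^2$. Choose $M$ and then $L$ so that $\beta^M+M\beta^L<\eps$, and choose $k\ge2$ with $p^k<\eps$. Take the filter $F(M,2,L)$, with $s_k=1-\eps$ and $s_j=\eps/(k-1)$ for $j<k$. Protect the core and the filters of class $k$, at total cost $o(1)$.

Suppose that some core node is immune. A hub of class $k$ is then safe if each of its chains has an entirely immune layer and, in at least one chain, the first layer is entirely immune. This fails with probability at most $M\beta^L+\beta^M$. Thus $\Ex X\ge(1-\eps)^3-o(1)$. By Lemma~\ref{le:attack} and Jensen's inequality, the designer obtains at least $(1-\eps)^{3\alpha}-o(1)$.
\end{proof}

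\begin{remark}
The generalized stars of~\cite{JSD18}, in which the periphery is attached directly to a clique, give at most $1-p+o(1)$. Indeed, one attack removes all byzantine nodes of the clique and infects or isolates their periphery. Together these nodes have expected mass $p$.
\end{remark}

\subsection{Decentralized defense}
We begin by deciding when the centralized optimum can be reached with selfish nodes.

\begin{theorem}\label{th:iff}
For all $n$ and $n_A$ we have $U_+\le\max\{1-p\gamma,1/2\}$. If $n_A=o(n)$ and $\gamma=\gamma(n)\in(0,1]$, then $\PoA\to1$ if and only if $\gamma\to0$.
\end{theorem}

We need two lemmas on gains. The first applies to every network. We realize the neutral choice of the adversary by drawing a uniformly random linear order on the subsets of $V$, independently of everything else, and taking the first optimal infected set. This defines $D(S)$, $x_v(S)$, and $\Phi(S)$ for all immune sets $S$ at once. We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$.

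\begin{lemma}\label{le:fear}
In a neutral equilibrium, every node $v$ with $q_v>0$ satisfies
\begin{equation}\label{eq:fear}
\Ex\bigl[x_v(S+v)^{\alpha-1}\,\IND\{v\in D(S)\}\bigr]\ge p\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $v\notin D(S-v)$. Then the adversary can also infect exactly $D(S-v)$ when the immune set is $S+v$. Any set that he can infect under $S+v$ is contained in one that he can infect under $S-v$, and $\Phi$ is strictly monotone. Hence the optimal sets under $S+v$ form a subfamily of the optimal sets under $S-v$, and this subfamily contains $D(S-v)$. So $D(S+v)=D(S-v)$. It follows that
\[
g_v=\Ex\bigl[x_v(S+v)^{\alpha-1}\,\IND\{v\in D(S-v)\}\bigr].
\]
The variable in brackets is independent of the event $v\notin S$, which has probability at least $p$. Since $g_v\ge\gamma$, we get~\eqref{eq:fear}.
\end{proof}

To use~\eqref{eq:fear} for the nodes that never protect, we give every node a \emph{guardian}. Let $K=\{v: q_v>0\}$, and call a component of $G$ \emph{bare} if it misses $K$. Each node of $K$ is her own guardian. The nodes of a bare component have one of their number as their common guardian. The nodes of any other component of $G-K$ have as their common guardian a node of $K$ adjacent to that component. The nodes with guardian $v$ are the \emph{wards} of $v$. Whenever $S\subseteq K$, a vulnerable guardian lies in the same cluster as all her wards.

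The second lemma concerns filtered stars. A node is \emph{pivotal} if, given the states of the other nodes, she is safe when immune and unsafe when vulnerable. For a filter node $v$, let $\pi_v$ be the probability that she is pivotal when her base is mixed. In that case she is pivotal if she is joined to the base both by a path of vulnerable nodes and by a path of immune nodes, and only if a path of the first kind exists. Put
\[
H_j=\Ex\bigl[X^{\alpha-1}\,\IND\{\{z_1,\dots,z_j\}\text{ is mixed}\}\bigr].
\]

\begin{lemma}\label{le:gain}
Consider a filtered star, any strategies of the nodes, and any optimal strategy of the adversary. The following hold with uniform error terms.
\begin{enumerate}
\item[(i)] The gain of $z_j$ is $\Ex X^{\alpha-1}+o(1)$, where $X$ is computed with $z_j$ made immune.
\item[(ii)] The gain of a filter node $v$ of class $j$ is $H_j\pi_v+o(1)$.
\item[(iii)] If the strategies form an equilibrium, then the designer obtains $\Ex X^\alpha+o(1)$.
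\end{enumerate}
\end{lemma}

\begin{proof}
The event of Lemma~\ref{le:attack} still has probability $1-o(1)$ given that one node is genuine. A core node is safe exactly when she is immune, which gives (i).

A node of a cell who is safe when vulnerable is also safe when immune, and she can be pivotal only if her base is mixed. Her cell contributes at most $\ell/n$ to $X$, and the rest of $X$ is independent of that cell. This gives (ii).

A leaf is never pivotal, so her gain is $o(1)$. Hence $\gamma q_v=o(1)$ for all leaves $v$ in an equilibrium. The other nodes have mass $o(1)$, so the expected cost of protection is $o(1)$. This gives (iii).
\end{proof}

A layer of $r$ protecting nodes is mixed with probability $\mu=1-p^r-(1-p)^r$. Therefore, in $F(M,r,L)$,
\begin{equation}\label{eq:mu}
\pi_v\ge\mu^L\quad\text{whenever all layers preceding $v$ protect.}
\end{equation}
This includes the case where $v$ is the hub.

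\begin{proof}[Proof of Theorem~\ref{th:iff}]
Take a neutral equilibrium. If a bare component has mass above $1/2$, then the adversary can destroy it, so $\Phi\le1/2$. Otherwise every node of a bare component has $x_v^{\alpha-1}\le1/2$. Every other node is infected whenever her guardian is, which by~\eqref{eq:fear} has probability at least $p\gamma$. Hence $\Ex\Phi\le\max\{1-p\gamma,1/2\}$. By Proposition~\ref{pr:central}, $\PoA\to1$ forces $\gamma\to0$.

Conversely, let $\gamma\to0$ and take any equilibrium on the network from the proof of Proposition~\ref{pr:central}. If $z_1,\dots,z_{j-1}$ protect, then the gain of $z_j$ is at least $(1-p)^{j-1}s_j^{\alpha-1}-o(1)>\gamma$. By induction the whole core protects. The event that $z_1$ is genuine and $z_2$ is byzantine then shows that $H_k\ge p(1-p)s_1^{\alpha-1}-o(1)$. By~\eqref{eq:mu} and induction on the layers, all filter nodes of class $k$ protect. Thus $U_-\ge(1-\eps)^{3\alpha}-o(1)$ for every $\eps\in(0,1)$.
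\end{proof}

We now come to the main result, which gives the size of the loss for a fixed $\gamma$.

\begin{theorem}\label{th:main}
Fix $p,\gamma\in(0,1)$, and let $n_A\to\infty$ with $n_A=o(n)$. Let $w$ be the largest solution in $[0,1]$ of
\[
w^{\alpha-1}(1-w)=p\gamma,
\]
with $w=0$ if there is none. Then
\[
1-p\le\liminf U_-\le\limsup U_+\le\max\{1-p,\ w^\alpha\}.
\]
If $p<1/2$, then $U_+\to\max\{1-p,\ w^\alpha\}$.
\end{theorem}

The equation has a simple meaning. Suppose that a vulnerable hub is infected with probability $\xi$. If all hubs protect, then the surviving mass is $w=1-p\xi$, and the hubs are willing to protect if $\xi w^{\alpha-1}\ge\gamma$. To prove that no network does better, we have to deal with mixed strategies, with nodes whose protection changes the whole attack, and with guardians of large parts of the network. The next lemma does this.

Put $\theta=n_A^{-1/2}$. A set is \emph{small} if its mass is at most $\theta$. A guardian is \emph{heavy} if her set of wards is not small. Let $Z$ be a set of at most $k$ nodes, where $k$ is fixed. (Only $Z=\varnothing$ is needed for Theorem~\ref{th:main}.) For $J\subseteq Z$, let $V_J$ be the union of the small components of $G-Z$ whose set of neighbors in $Z$ is exactly $J$. The following nodes are called \emph{exempt}, and each of them is \emph{doomed} under the stated condition:
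\begin{itemize}
\item a node of some $V_J$, who is doomed if $J\cap S=\varnothing$;
\item a node of $Z$, who is doomed if she is vulnerable;
\item any other node with a heavy guardian, who is doomed if that guardian is vulnerable.
\end{itemize}
The remaining nodes are \emph{charged}. Their guardians lie in $K$, because all nodes of bare components are exempt. Let $d$ be the mass of the charged nodes, and let $1-T$ be the random mass of the doomed nodes. Note that $d\le T\le1$.

\begin{lemma}\label{le:master}
Let $n_A\to\infty$. For every network, neutral equilibrium, and set $Z$ as above, there is a random variable $A$ with $0\le A\le T$ such that
\[
\Ex\Phi\le\Ex A^\alpha+o(1)\qquad\text{and}\qquad p\gamma d\le\Ex\bigl[A^{\alpha-1}(T-A)\bigr]+o(1).
\]
The error terms depend only on $n_A$, $k$, and $\alpha$.
\end{lemma}

\begin{proof}
Fix $S\subseteq K$ and the tie-breaking order, and write $D=D(S)$. Define $A$ so that $T-A$ is the mass of the charged nodes in $D$. We may assume that $\theta\le1/4$.

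For $v\in D$ with cluster $C$, let $P_v$ be the union of the small components of $C-v$. Call $v$ \emph{critical} if $m(P_v)>\sqrt\theta$. We claim that distinct critical nodes $v,v'$ have disjoint sets $P_v,P_{v'}$. This is clear if their clusters differ, so let both lie in $C$. Suppose that $v'$ lies in a small component $Q$ of $C-v$. Then $C\setminus Q$ is connected, avoids $v'$, and has mass above $\sqrt\theta-\theta\ge\theta$. This gives $P_{v'}\subseteq Q$, which is impossible. Hence $v'\notin P_v$. The set $P_v+v$ is then connected, avoids $v'$, and is not small, so it misses $P_{v'}$. The claim follows, and there are at most $\theta^{-1/2}$ critical nodes.

Let $Y$ consist of $Z$ and the heavy guardians, so that $|Y|\le k+1/\theta$. Let $S'$ be either $S$, or $S+v$ for a noncritical $v\in(K\cap D)\setminus Y$. We show that
\begin{equation}\label{eq:copy}
\Phi(S')\le A^\alpha+o(1),
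\end{equation}
where $A$ is the value defined at $S$. The set $D\setminus S'$ is a union of clusters of $G-S'$. Leave out those contained in $P_v$ if $S'=S+v$. At most $n_A+1/\theta$ clusters remain. Let the adversary attack the $n_A-|Y|$ largest of them (or all, if there are fewer), together with all nodes of $Y$. He omits at most $|Y|+1/\theta$ of these clusters, each of mass at most $1/(n_A-|Y|)$. So he infects all of $D$ except for mass $\sqrt\theta+O(\theta)$. Because he attacks $Y$, every node doomed under $S$ is infected or left in a small component. The residual components that are not small thus have total mass at most $A+o(1)$. The small ones contribute at most $\theta^{\alpha-1}$ to $\Phi$. This proves~\eqref{eq:copy}.

The case $S'=S$ gives the first inequality of the lemma. The other case gives
\[
x_v(S+v)\le\Phi(S+v)^{1/\alpha}\le A+o(1).
\]
Now apply~\eqref{eq:fear} to the guardian $v(u)$ of each charged node $u$ and sum:
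\[
p\gamma d\le\Ex\Bigl[\frac1n\sum_{u\text{ charged}}x_{v(u)}(S+v(u))^{\alpha-1}\,\IND\{v(u)\in D\}\Bigr].
\]
These guardians are not heavy. Hence the charged nodes whose guardian is critical or lies in $Z$ have mass at most $(\theta^{-1/2}+k)\theta=o(1)$. Every other term is at most $A^{\alpha-1}\IND\{u\in D\}+o(1)$. The second inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The upper bound.} Take networks and neutral equilibria whose payoffs approach $\limsup U_+$, and apply Lemma~\ref{le:master} with $Z=\varnothing$. Pass to a subsequence on which $d$ and $y=\|A\|_\alpha=(\Ex A^\alpha)^{1/\alpha}$ converge, and use the same letters for the limits. Then $\limsup U_+\le y^\alpha$.

Each exempt node is doomed with probability at least $p$. Minkowski's inequality therefore gives $\|T\|_\alpha\le d+(1-d)(1-p)^{1/\alpha}$. H\"older's inequality gives $\Ex[A^{\alpha-1}T]\le y^{\alpha-1}\|T\|_\alpha$. In the limit,
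\[
p\gamma d\le d\,y^{\alpha-1}(1-y)+(1-d)\,y^{\alpha-1}\bigl((1-p)^{1/\alpha}-y\bigr).
\]
If $y^\alpha>1-p$, this forces $d>0$ and $y^{\alpha-1}(1-y)\ge p\gamma$, and hence $y\le w$.

\emph{Attaining $1-p$.} Take $k=1$ and a filter with one node. By Lemma~\ref{le:gain}, the gain of $z_1$ is $1-o(1)>\gamma$. So she protects in every equilibrium, and the designer obtains $1-p+o(1)$.

\emph{Attaining $w^\alpha$.} Let $p<1/2$. We may assume that $w^\alpha>1-p$. Since $(1-1/\alpha)^\alpha<1/2$, we have $w>1-1/\alpha$, so the function $y^{\alpha-1}(1-y)$ is strictly decreasing near $w$. Choose $y<w$ close to $w$ and put $\xi=(1-y)/p$. Then $0<\xi<1$ and $\xi y^{\alpha-1}>\gamma$.

Take $k=r$, $s_k=1$, and the filter $F(1,r,L)$ with $L=\lceil(1-p)^{-r}\ln(1/\xi)\rceil$. Because $p<1-p$,
\[
Lp^r\to0\quad\text{and}\quad\mu^L\to\xi\qquad\text{as }r\to\infty.
\]
Let the core and the filters protect, and let the other nodes play a neutral equilibrium of the remaining game. Given a mixed core, a hub is unsafe only if some layer is entirely vulnerable, or all layers are mixed and the hub is byzantine. This has probability at most $Lp^r+p\mu^L$, which tends to $1-y$. The core is mixed with probability tending to $1$, even if one of its nodes is made immune.

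Write $\delta$ for any quantity that vanishes as $n\to\infty$ and then $r\to\infty$. By Jensen's inequality, $H_k$ and the gain of each core node are at least $y^{\alpha-1}-\delta$. By~\eqref{eq:mu}, the gain of each filter node is at least $\xi y^{\alpha-1}-\delta$. For large $r$ and $n$ all these gains exceed $\gamma$, so the profile is a neutral equilibrium. Its payoff is at least $y^\alpha-\delta$. Finally, let $y\to w$.
\end{proof}

\begin{example}
Let $\alpha=2$ and $p<1/2$. The layered design beats the tree exactly when $\gamma<\sqrt{1-p}/(1+\sqrt{1-p})$, and its value is then $\frac14(1+\sqrt{1-4p\gamma})^2$. For $p=\gamma=0.2$ this is about $0.918$, while no generalized star has a limiting payoff above $0.8$.
\end{example}

The last construction also has an equilibrium in which nobody protects. Our final theorem measures the cost of excluding such equilibria.

\begin{theorem}\label{th:poa}
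Let $\alpha=2$ and $p,\gamma\in(0,1)$, and let $n_A\to\infty$ with $n_A=o(n)$.
\begin{enumerate}
\item[(i)] If $\gamma\ge1/3$, then $\PoA\to1/(1-p)$.
\item[(ii)] Fix $\gamma<1/3$. Every limit point of $\PoA$, as $n\to\infty$, is
\[
1+(4\gamma-3\gamma^2)\,p+O(p^2)\qquad\text{as }p\to0.
\]
\item[(iii)] Fix $p<1/2$. Every limit point of $\PoA$, as $n\to\infty$, is
\[
1+\Bigl(4p+\frac{2p^3}{1-p-p^2}\Bigr)\gamma+o(\gamma)\qquad\text{as }\gamma\to0.
\]
\end{enumerate}
\end{theorem}

The reason for the additional loss is as follows. Some node must be willing to protect when nobody else does. She has to shield mass $\gamma$ on her own, and this mass is lost when she is byzantine. A second node cannot fully rely on the first, so she needs some additional mass, and so on. For $p<1/2$, the cheapest arrangement, to first order in $\gamma$, attaches mass $\gamma(p/(1-p))^{j-1}$ to the first $j$ nodes jointly. By Theorem~\ref{th:main}, the best neutral equilibrium loses $2p\gamma+O(\gamma^2)$. Thus, when protection is cheap, excluding the bad equilibria more than doubles the loss. Also, $4\gamma-3\gamma^2<1$ for $\gamma<1/3$, so no smaller constant can replace $1/3$ in (i) for all $p$. The proof is in Appendix~\ref{ap:poa}.

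\section{Extensions of the model}\label{sec:ext}
Under independent types the number of byzantine nodes is unknown, but their share is predictable. Theorem~\ref{th:iff} does not depend on this. Suppose that $p$ is first drawn from any prior on $[p_0,p_1]\subset(0,1)$ and is hidden from the designer and the nodes. For $n_A=o(n)$ and $\gamma\le1$, it is still true that $U_\star\to1$, and that $\PoA\to1$ if and only if $\gamma\to0$.

To see this, let $W=x_v(S+v)^{\alpha-1}\IND\{v\in D(S-v)\}$ be the variable from the proof of Lemma~\ref{le:fear}. Given $p$, it is independent of the type of $v$. So, if $q_v>0$,
\[
\Ex[W\,\IND\{v\text{ is byzantine}\}]\ge p_0\,\Ex W\ge p_0\,\Ex[W\,\IND\{v\text{ is genuine}\}]\ge p_0(1-p_1)\gamma.
\]
This replaces~\eqref{eq:fear} and gives $U_+\le\max\{1-p_0(1-p_1)\gamma,1/2\}$. In the other direction, build the network of Proposition~\ref{pr:central} for $p_1$. Conditionally on $p$, the bound on $\Ex X$ and the positive lower bounds on the gains hold uniformly on $[p_0,p_1]$. They therefore hold under the prior and under the posterior of any genuine node.

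\section{Conclusions}\label{sec:concl}
With power-law network values and a sublinear number of attacks, a constant share of randomly placed malicious nodes costs a central planner almost nothing. The same is true of selfish nodes in a well designed network when protection is cheap. When its cost is comparable to their benefits, every network loses a constant share of welfare in its worst equilibrium, and in every neutral one. With many attacks and $p<1/2$, we found the smallest such loss over neutral equilibria and networks that approach it.

Three questions remain open. Our optimal filters need an entirely immune layer to be more likely than an entirely byzantine one. Can the value $w^\alpha$ be attained when $p\ge1/2$? What is the exact value of $U_+$ in the limit when the number of attacks is bounded? And what is the exact price of anarchy for $\gamma<1/3$?

\appendix
\section{The price of anarchy under Metcalfe's law}\label{ap:poa}
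Throughout the appendix the assumptions of Theorem~\ref{th:poa} hold, and $\rho=p/(1-p)$. We need two lemmas. The first shows that a network with no bad equilibria contains a hierarchy of cuts.

\begin{lemma}\label{le:seeds}
Fix $k\ge1$ and $\eps>0$, and let $n$ be large. Suppose that every equilibrium on $G$ gives the designer at least $1-p+\eps$. Then there is a set $Z=\{z_1,\dots,z_k\}$ whose sets $V_J$ satisfy, with $Z_j=\{z_1,\dots,z_j\}$,
\begin{equation}\label{eq:seeds}
\sum_{\varnothing\ne J\subseteq Z_j}m(V_J)\,(1-p)^{|J-z_j|}\ge\gamma-o(1)\qquad(j=1,\dots,k).
\end{equation}
\end{lemma}

\begin{proof}
Given $Z_{j-1}$, take a neutral equilibrium of the game in which only these nodes may protect. Suppose that it is an equilibrium of the unrestricted game. In Lemma~\ref{le:master}, with $Z=\varnothing$, we then have $d\le k\theta$. Hence $\Ex\Phi\le\Ex T+o(1)\le1-p+o(1)$, a contradiction. So some $z_j\notin Z_{j-1}$ has gain above $\gamma$. In particular, $\Ex\,x_{z_j}(S+z_j)>\gamma$, where $S\subseteq Z_{j-1}$ contains each node independently with probability at most $1-p$.

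Now let $Z=Z_k$ and consider any immune set $S'\subseteq Z$. The adversary can attack all of $Z$ and all clusters that are not small, since $k+1/\theta\le n_A$. Every survivor outside $Z$ then lies in some $V_J$ with $J\subseteq S'$. The set $V_\varnothing$ consists of small components of $G$ and contributes at most $\theta$ to $\Phi$. Therefore
\[
x_{z_j}(S')\le\Phi(S')^{1/2}\le\sum_{\varnothing\ne J\subseteq S'}m(V_J)+o(1).
\]
Put $S'=S+z_j$ and take expectations.
\end{proof}

The second lemma gives a filter that adjusts its own permeability in equilibrium. The nodes that can close it are slightly less eager to protect than the nodes that keep it connected. They stop protecting just before the hub would lose her incentive.

\begin{lemma}\label{le:switch}
Fix $p<1/2$, $\gamma\in(0,1)$, and $\eps>0$. There is a filter with the following property. For any fixed $k$ and shares, all large $n$, every equilibrium on the filtered star, and every class $j$ with $H_j\ge\gamma+\eps$, each hub of class $j$ is unsafe with probability at most $p\gamma/H_j+\eps$, given that its base is mixed.
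\end{lemma}

\begin{proof}
Choose $\Lambda$ with $\exp(-\Lambda(1-p)^3)<\gamma$. Choose an integer $t$ so large that $\eta=(1-p)^t$ satisfies $32\Lambda\eta<1$ and $4\eta<\gamma\eps$. Let $r$ be large and put $L=\lceil\Lambda(1-p)^{-r}\rceil$. As before, $\delta$ denotes quantities that vanish as $n\to\infty$ and then $r\to\infty$. One of them is $Lp^r$.

The filter is a single chain of $3L$ layers followed by the hub, with all links between consecutive layers and with the first layer as the entry. The layers are grouped into $L$ \emph{stages}, each with three layers of sizes $2r$, $r$, $2r$. Each stage also has three \emph{switches}. A switch is linked to $t$ nodes of the first layer and $t$ nodes of the third layer of her stage, and these six sets are disjoint.

Fix a cell of class $j$ and write $H=H_j$. A stage is \emph{open} if it contains a path of vulnerable nodes from its first layer to its third. These events are independent. Let $y_i$ be the probability that stages $1,\dots,i$ are open, with $y_0=1$. We prove by induction on $i$ that all layers of these stages protect and that
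\begin{equation}\label{eq:ind}
Hy_i\ge\gamma(1+\eta^2/2).
\end{equation}
For $i=0$ we even have $Hy_0\ge\gamma(1+\eta^2)$.

Assume the claim for $i-1$. Let $v$ be a node in a layer of stage $i$, and suppose that all earlier layers protect. She is pivotal if the earlier stages are open, no earlier layer is entirely vulnerable, and no earlier layer of her own stage is entirely immune. Thus $\pi_v\ge y_{i-1}-\delta$, and she protects by~\eqref{eq:ind} and Lemma~\ref{le:gain}. So the three layers of stage $i$ protect.

A switch in a stage $h\le i$ is pivotal only if the earlier stages are open and one of her $2t$ neighbors is vulnerable. This has probability $y_{h-1}(1-\eta^2)$. If she protects with positive probability, then $Hy_{h-1}\ge\gamma(1+\eta^2)-\delta$. Any stage is closed with probability at most $3(1-p)^r$, so also $Hy_h\ge\gamma(1+\eta^2)-\delta$. Let $h\le i$ be the last stage with such a switch, or $h=0$ if there is none. In stages $h+1,\dots,i$ all switches are vulnerable. Such a stage is closed only if an outer layer is entirely immune, or if the middle layer and one of the two neighbor sets of each switch are entirely immune. This has probability at most $2(1-p)^{2r}+(1-p)^r(2\eta)^3$. Hence
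\[
Hy_i\ge\gamma(1+\eta^2)(1-8\Lambda\eta^3)-\delta\ge\gamma(1+\eta^2/2)
\]
for large $r$ and $n$. This completes the induction. The argument for layer nodes now shows that the hub protects as well.

Next we bound $y_L$ from above. A switch is pivotal if the earlier stages are open, none of their layers is entirely vulnerable, and her $t$ neighbors in the first layer of her stage form a mixed set. Since $p^t\le\eta$, this has probability at least $y_L-2\eta-\delta$. Suppose that $Hy_L>\gamma+3\eta$. Then all switches protect, and each stage is closed with probability at least $(1-p)^{r+3}$. This gives $y_L\le\exp(-\Lambda(1-p)^3)<\gamma$, which contradicts $H\le1$. So $y_L\le(\gamma+3\eta)/H$.

Finally, the hub is unsafe only if some layer is entirely vulnerable, or all stages are open and the hub is byzantine. This has probability at most $py_L+\delta\le p\gamma/H+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poa}]
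By Proposition~\ref{pr:central}, it is enough to estimate an arbitrary limit point $u$ of $U_-$. Theorem~\ref{th:main} gives $u\ge1-p$.

\emph{Upper bounds on $u$.} The bounds we need are immediate if $u=1-p$, so assume that $u>1-p$. Fix $k$. Along a subsequence on which $U_-\to u$, take networks attaining $U_-$, the sets $Z$ of Lemma~\ref{le:seeds}, and any neutral equilibria. Pass to a further subsequence on which $d$, $\lambda=\Ex[1-T]$, and all $m(V_J)$ converge, and keep this notation for the limits. We have $A^2\le T^2-2A(T-A)$. Since $T\ge d$, we also have $T^2\le1-(1+d)(1-T)$. So Lemma~\ref{le:master} gives
\begin{equation}\label{eq:loss}
1-u\ge(1+d)\lambda+2p\gamma d.
\end{equation}
Each exempt node is doomed with probability at least $p^k$, so
\begin{equation}\label{eq:lambda}
\lambda\ge p^k(1-d).
\end{equation}

First let $k=1$. Then~\eqref{eq:seeds} gives $d\le1-\gamma$, while~\eqref{eq:loss} and~\eqref{eq:lambda} give $u\le1-p+pd(d-2\gamma)$. For $\gamma\ge1/3$ this is at most $1-p$, which proves (i). For $\gamma<1/3$ it is largest at $d=1-\gamma$, so $u\le1-(4\gamma-3\gamma^2)p$, as required in (ii).

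For (iii), let $k$ be arbitrary and put
\[
t_j=\sum_{J\subseteq Z_j,\ z_j\in J}m(V_J)(1-p)^{|J|-1}.
\]
Inequality~\eqref{eq:seeds} says that $t_j+(1-p)\sum_{i<j}t_i\ge\gamma$. By induction, $\sum_{i\le j}t_i\ge\gamma\sum_{i\le j}p^{i-1}$. Since $\rho<1$, summation by parts gives
\[
\lambda\ge\sum_{J\ne\varnothing}m(V_J)\,p^{|J|}\ge p\sum_{j=1}^kt_j\rho^{j-1}\ge p\gamma\sum_{j=1}^k(p\rho)^{j-1}.
\]
If $\lambda\ge3\gamma$, then $1-u\ge3\gamma$. This suffices, because the coefficient of $\gamma$ in (iii) is below $3$. Otherwise $d\ge1-3\gamma p^{-k}$ by~\eqref{eq:lambda}. Use this in~\eqref{eq:loss}, let $\gamma\to0$, and then let $k\to\infty$. We obtain
\[
\liminf_{\gamma\to0}\frac{1-u}{\gamma}\ge2p+\frac{2p}{1-p\rho}=4p+\frac{2p^3}{1-p-p^2}.
\]

\emph{Lower bounds on $u$.} Let $\tau$ be the small parameter, that is, $\tau=p$ in (ii) and $\tau=\gamma$ in (iii). In both cases we may assume that $p<1/2$ and $\gamma/(1-\rho)<1/2$. Take a small $\eps>0$, the filter of Lemma~\ref{le:switch}, and a large $k$. Put $\gamma'=\gamma+2\eps$ and $s_j=\gamma'\rho^{j-1}$ for $j<k$. The remaining share satisfies $1/2\le s_k\le1-\gamma$. Consider any equilibrium on this filtered star.

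If $z_1,\dots,z_{j-1}$ protect, then the gain of $z_j$ is, up to $o(1)$, at least
\[
\sum_{i<j}(1-p)^is_i+(1-p)^{j-1}s_j\ge\gamma'(1-p^{j-1})+\gamma'p^{j-1}=\gamma'.
\]
So the whole core protects, and $\Ex X\ge\gamma'(1-p^{k-1})-o(1)$. Moreover,
\begin{equation}\label{eq:Hk}
H_k\ge\Ex X-p^k-(1-p)^k,
\end{equation}
which is at least $\gamma+\eps$ for large $k$ and $n$. By Lemma~\ref{le:switch}, a hub of class $k$ is safe with probability at least $1-p-\eps>1/2$ when the core is mixed. Hence, given any state of the core with an immune node, the expectation of $X$ is at least $1/5$.

Let $\nu_j\le jp$ be the probability that the base of class $j$ is mixed. We have just shown that $H_j\ge\nu_j/5$. For a cell of class $j$, the probability that its base is mixed and its hub is unsafe is at most $\min\{jp,5(\gamma+\eps)\}$. Indeed, it is at most $\nu_j$, and either $\nu_j\le5(\gamma+\eps)$ or Lemma~\ref{le:switch} bounds it by $5p\gamma+\eps$. Let $R$ be the mass of the unsafe leaves of classes $2,\dots,k$. Then
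\[
\Ex R\le\sum_{j=2}^{k-1}s_j\bigl(p^j+\min\{jp,5(\gamma+\eps)\}\bigr)+(1-\gamma)\Bigl(p^k+\frac{p\gamma}{H_k}+\eps\Bigr)+o(1).
\]
Choose $\eps\le\tau^2$, and take $k$ and then $n$ so large that $p^k$, $(1-p)^k$, and the $o(1)$ terms are at most $\tau^2$. Since $H_k\ge\nu_k/5\ge1/6$, we first get $\Ex R=O(\tau)$. Now
\[
X=1-\gamma'\,\IND\{z_1\text{ is byzantine}\}-R+o(1),
\]
so~\eqref{eq:Hk} gives $H_k=1-O(\tau)$. In both regimes the terms with the minimum add up to $O(\tau^2)$. Therefore
\[
\Ex R\le\frac{\gamma p^3}{1-p-p^2}+(1-\gamma)p\gamma+O(\tau^2).
\]
Since $(a-R)^2\ge a^2-2R$ for $a\in[0,1]$, we conclude that
\[
\Ex X^2\ge1-p(2\gamma-\gamma^2)-2\,\Ex R-O(\tau^2)\ge1-(4\gamma-3\gamma^2)p-\frac{2\gamma p^3}{1-p-p^2}-O(\tau^2).
\]
This holds in every equilibrium, so by Lemma~\ref{le:gain} it is a lower bound on $u$. It matches the upper bounds in (ii) and (iii).
\end{proof}

\end{document}
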